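# One kink is enough: a short proof that ReLU-like networks have bad local minima

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit a theorem of Yun, Sra and Jadbabaie: a one-hidden-layer network with ReLU-like activation and at least two hidden nodes has infinitely many spurious local minima whenever the inputs are distinct and no affine function fits the labels. Earlier proofs that these minima are spurious use either a case analysis of the least squares predictions or the universal approximation theorem. We give a self-contained proof that uses neither. The correlation between the least squares residual and one hidden node has a kink as a function of the node's bias, so it cannot vanish identically. The proof takes three short paragraphs, gives the theorem at full strength, and is constructive. We also give short proofs of the other two theorems of the same paper.

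## 1 Introduction

Under squared loss, every local minimum of a deep linear network is global (Kawaguchi, 2016; Laurent & von Brecht, 2018). The main theorem of Yun et al. (2019) shows how little it takes to destroy this property. Once the activation has two different slopes, however close, spurious local minima appear for every dataset with distinct inputs that an affine model cannot fit.

The local minima are easy to find. If all hidden nodes receive positive inputs, the network is locally an affine model, so a network that reproduces the least squares fit is locally optimal. The part regarded as difficult is to show that some other network does strictly better. Only two hidden nodes are available, so interpolating the data is in general impossible.

We show that this part follows from the failure of the activation to be differentiable at zero. To make the comparison precise, we first review the existing arguments.

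### 1.1 Which proofs are known?

Yun et al. (2019) sort the data by their least squares predictions. They use two opposing nodes to shift the predictions in different directions on the two sides of a threshold. A suitable threshold need not exist when predictions are tied. That case occupies a separate appendix, with two lemmas, a tie-breaking perturbation of the regression vector, and two coupled small parameters. He et al. (2020) extend this strategy to deep networks and other losses through a separation lemma.

Several related results have different hypotheses. Ding et al. (2019) treat activations with an affine segment under a realizability assumption. Christof (2021) obtains an open cone of bad labels, which contains all non-affine labels when the network is sufficiently expressive. Liu (2021) uses at least two hidden layers.

The closest work, and the simplest earlier proof that we know, is that of Christof & Kowalczyk (2024). They let one part of the network reproduce the affine fit, so that it suffices for the remaining part to correlate with the residual. They obtain this correlation by showing that the image of a network has no supporting half-space, which they deduce from the universal approximation theorem (Pinkus, 1999, Theorem 3.1). Their result is much more general than that of Yun et al., but the approximation theorem supplies the decisive step.

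### 1.2 Contributions and summary of results

- Section 2 proves the main theorem of Yun et al. (Theorem 1 below). The proof uses no auxiliary lemma, sorting, case distinction or approximation theorem. It does not even use the normal equations.
- Proposition 2 shows that, for the same training problem, the approximation theorem can also be avoided for every non-affine activation with a nonconstant affine segment.
- Sections 3 and 4 treat the other two theorems of Yun et al., on smooth activations and on linear networks. Nothing in Section 2 depends on them.

Several ingredients of the main proof are borrowed. The local minima with positive hidden inputs are due to Yun et al., and the use of a spare node is due to Christof & Kowalczyk. Projecting the data injectively onto a line is a standard step in interpolation (Zhang et al., 2017). Isolating one singularity is a familiar way to prove linear independence of ReLU features or their derivatives (Du et al., 2019; Tian, 2019). Our contribution is the observation that this last device, applied to the bias of the spare node, settles the difficult half of the theorem.

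**Notation.** We write $[n]=\{1,\dots,n\}$. Local minima need not be strict. A local minimum is *spurious* if some other parameter has strictly smaller risk.

## 2 ReLU-like networks: one kink makes the affine fit a bad local minimum

Let $(x_i,y_i)\in\mathbb R^{d_x}\times\mathbb R$, $i\in[m]$, be the data. A network with $d_1$ hidden nodes and scalar output, and its empirical risk, are given by

$$
f(x)=c+\sum_{j=1}^{d_1}a_j\,h(w_j^Tx+t_j),
\qquad
\ell=\frac12\sum_{i=1}^m\big(f(x_i)-y_i\big)^2 .
$$

The risk is a function of all the parameters $c,a_j,t_j\in\mathbb R$ and $w_j\in\mathbb R^{d_x}$. The activation $h$ is *ReLU-like* if

$$
h(z)=\begin{cases}s_+z,& z\ge0,\\ s_-z,& z<0,\end{cases}
\qquad s_+>0,\quad s_-\ge0,\quad s_+\ne s_- .
$$

### 2.1 Main result and discussion

**Theorem 1** (Yun et al., 2019, Theorem 1). *Assume that:*

- *(C1.1) no affine function maps $x_i$ to $y_i$ for all $i$;*
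- *(C1.2) the inputs $x_i$ are pairwise distinct;*
- *(C1.3) $h$ is ReLU-like;*
- *(C1.4) $d_1\ge2$.*

*Then $\ell$ has infinitely many spurious local minima whose risk equals that of the affine least squares fit.*

Our proof differs from that of Christof & Kowalczyk in how it finds a node that correlates with the residual. One could make their argument elementary by replacing universal approximation with the finite interpolation theorem of Zhang et al. (2017). That route requires projecting the data onto a line, sorting them, interlacing thresholds to obtain a triangular matrix, and reducing a leaky activation to ReLU. Of these steps, we need only the projection.

The activation can also be allowed to leave its affine piece smoothly, as ELU does.

**Proposition 2.** *Theorem 1 remains true if (C1.3) is replaced by the following condition: $h:\mathbb R\to\mathbb R$ is affine with nonzero slope on a nonempty open interval, but is not affine on $\mathbb R$.*

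For continuous $h$, this is a special case of the result of Christof & Kowalczyk. Appendix A1 gives a direct proof that does not require continuity.

### 2.2 Analysis of Theorem 1

Let $p$ be an affine least squares fit, with residuals $r_i=y_i-p(x_i)$ and risk $\ell^*=\frac12\sum_i r_i^2$. Fix any $\eta$ such that $p(x_i)+\eta>0$ for all $i$. Consider the networks

$$
f(x)=\frac1{s_+}\,h\big(p(x)+\eta\big)-\eta+a\,h(w^Tx+t),
$$

where any further hidden nodes have incoming and outgoing weights $0$ and bias $1$. On the data, the first two terms add up to $p(x_i)$. Hence

$$
\ell=\ell^*-a\sum_{i=1}^m r_i\,h(w^Tx_i+t)+\frac{a^2}2\sum_{i=1}^m h(w^Tx_i+t)^2. \tag{1}
$$

**Step 1: Local minima with risk $\ell^*$.** Take $(a,w,t)=(0,0,1)$, so that $\ell=\ell^*$. Every hidden node has a positive input at every data point, and this remains true under small changes of all the parameters. Every nearby network therefore agrees with an affine function on the data, and has risk at least $\ell^*$. Thus each of the infinitely many choices of $\eta$ gives a local minimum.

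**Step 2: A network with risk below $\ell^*$.** By (C1.1), some $r_k$ is nonzero. By (C1.2), we can choose $w$ outside the finitely many hyperplanes $(x_i-x_k)^\perp$, $i\ne k$. In the sum

$$
\varphi(t)=\sum_{i=1}^m r_i\,h(w^Tx_i+t),
$$

exactly one term, the $k$-th, fails to be differentiable at $t=-w^Tx_k$. So $\varphi$ is not differentiable there, and in particular is not the zero function. Choose $t$ with $\varphi(t)\ne0$. By (1), a small $a$ with the sign of $\varphi(t)$ gives $\ell<\ell^*$. All the local minima of Step 1 are therefore spurious. ∎

The proof is complete. The following remarks record what else it gives.

**Remark: explicit parameters.** Put $t_0=-w^Tx_k$ and $\delta=\min_{i\ne k}|w^T(x_i-x_k)|$. Every term of $\varphi$ except the $k$-th is affine on $[t_0-\delta,t_0+\delta]$, so

$$
\varphi(t_0+\delta)-2\varphi(t_0)+\varphi(t_0-\delta)=(s_+-s_-)\,\delta\,r_k\neq0 .
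$$

One of these three biases therefore works, with $a=\varphi(t)/\sum_i h(w^Tx_i+t)^2$.

**Remark: rescaling.** Multiplying each $(w_j,t_j)$ by $\alpha>0$ and dividing each $a_j$ by $\alpha$ preserves both the predictions and the positivity of the hidden inputs. Step 1 thus also gives infinite families by homogeneity, as in the original statement.

**Remark: repeated inputs.** Without (C1.2), merge the terms of $\varphi$ that have the same input. Step 2 applies if the residuals at some input have a nonzero sum. This condition is also necessary. If all such sums vanish, then $p$ predicts the mean label at every input, and no function has smaller risk.

## 3 The counterexample for other activations: two derivatives suffice

For activations such as sigmoid and tanh, Yun et al. use a network with $d_x=d_1=2$ and the dataset

$$
x_1=(1,0)^T,\quad x_2=(0,1)^T,\quad x_3=\tfrac12(x_1+x_2),\qquad (y_1,y_2,y_3)=(0,0,1).
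$$

### 3.1 Main result and discussion

**Theorem 3** (Yun et al., 2019, Theorem 2, with weaker regularity). *For this network and dataset:*

1. *The risk attains $0$ if there are real numbers $v_1,\dots,v_4$ such that*
   - *(C3.1) $h(v_1)h(v_4)=h(v_2)h(v_3)$;*
   - *(C3.2) $D:=h(v_3)h\big(\frac{v_1+v_2}2\big)-h(v_1)h\big(\frac{v_3+v_4}2\big)\ne0$.*
2. *There is a local minimum with the least squares predictions $(\frac13,\frac13,\frac13)$ and risk $\frac13$ if there are real numbers $u_1,u_2,v_1,v_2$ such that*
   - *(C3.3) $u_1h(v_1)+u_2h(v_2)=\frac13$;*
   - *(C3.4) $h$ is twice continuously differentiable near $v_1$ and $v_2$;*
   - *(C3.5) the form $Q(q)=\frac13\sum_{j=1}^2u_jh''(v_j)q_j^2+\big(\sum_{j=1}^2u_jh'(v_j)q_j\big)^2$ is positive definite.*

The original conditions (C2.6) and (C2.7) say that the two leading principal minors of $Q$ are positive, which is (C3.5). The original statement also asks for derivatives of every order, with a growth bound, because its proof rearranges infinite Taylor series. Appendix A2 uses two mean value formulas instead. Ding et al. (2019) also work with only two derivatives, in a construction for wider networks and generic inputs.

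## 4 Linear networks: one layer at a time

Let $W_j\in\mathbb R^{d_j\times d_{j-1}}$ for $j\in[H+1]$, where $d_0=d_x$ and $d_{H+1}=d_y$. Write $W_{i:j}=W_i\cdots W_j$, with empty products equal to the identity. For a differentiable function $\ell_0$ on $\mathbb R^{d_y\times d_x}$, put $\ell(W)=\ell_0(W_{H+1:1})$. A *saddle* is a critical point that is neither a local minimum nor a local maximum.

### 4.1 Main result and discussion

**Theorem 4** (Yun et al., 2019, Theorem 4). *Assume $d_j\ge\min\{d_x,d_y\}$ for all $j$. Let $\hat W$ be a critical point of $\ell$, and put $\hat R=\hat W_{H+1:1}$.*

1. *If $\nabla\ell_0(\hat R)\ne0$, then $\hat W$ is a saddle.*
2. *If $\hat R$ is a local minimum (maximum) of $\ell_0$, then $\hat W$ is one of $\ell$. For global minima (maxima), the implication holds in both directions.*
3. *Suppose that for some $j$, $\hat W_{H+1:j+1}$ has full row rank and $\hat W_{j-1:1}$ has full column rank. Then $\nabla\ell_0(\hat R)=0$, and the implication for local minima (maxima) also holds in both directions.*

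The substantial assertion is Part 1, obtained independently by Laurent & von Brecht (2018). Both papers use rank-one perturbations that preserve the product. Appendix A3 reorganizes the argument of Laurent & von Brecht so that only one matrix is perturbed at a time. We claim only a shorter presentation for this part.

## 5 Discussion and future work

The proof of Theorem 1 uses one feature of the activation in each step. An affine piece makes the least squares fit locally optimal, and a kink prevents it from being globally optimal.

The improvement that we construct depends on the spacing of the projected inputs and may be small. It would be useful to know the sharp gap between the affine fit and the best network of a given width. The argument also says nothing about how often gradient methods reach these minima.

## A1 Proof of Proposition 2

Let $h$ agree on a bounded interval $I=(A,B)$ with an affine function $L$ of slope $s\ne0$, and fix $z_0\in I$. For all small $\alpha>0$, the numbers $z_0+\alpha p(x_i)$ lie in $I$, and

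$$
\frac{h\big(z_0+\alpha p(x_i)\big)-h(z_0)}{\alpha s}=p(x_i).
$$

Use this expression for the first node and the output bias. Give the other nodes constant input $z_0$ and outgoing weight $0$. All hidden inputs remain in $I$ under small perturbations, so Step 1 gives a local minimum with risk $\ell^*$ for each small $\alpha$. Varying the second node again gives (1), so it remains to find $w$ with $\varphi\not\equiv0$.

Choose $w$ so that the numbers $z_i=w^Tx_i$ are distinct, and scale it so that their pairwise distances are below $B-A$. Let $\delta>0$ be the smallest of these distances. Suppose that $\varphi\equiv0$, and put $g=h-L$. Least squares residuals are orthogonal to affine functions, so $\sum_i r_i\,g(z_i+t)=0$ for all $t$. Among the indices with $r_i\ne0$, let $k$ have the largest $z_k$. Then, for all real $z$,

$$
g(z)=-\frac1{r_k}\sum_{i:\,z_i<z_k}r_i\,g\big(z-(z_k-z_i)\big).
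$$

For $z\in[B,B+\delta)$, every argument on the right lies in $(A,B)$, where $g$ vanishes. Thus $g$ vanishes on $(A,B+\delta)$ and, by iteration, on $(A,\infty)$. Choosing instead the smallest $z_k$ with $r_k\neq0$ extends this to the left. Hence $h=L$ on $\mathbb R$, a contradiction. ∎

## A2 Proof of Theorem 3

The parameters in both parts are those of Yun et al., with all biases zero.

**Part 1.** Take $w_1=(v_1,v_2)^T$, $w_2=(v_3,v_4)^T$ and $(a_1,a_2)=D^{-1}\big(h(v_3),-h(v_1)\big)$. By (C3.1) and (C3.2), the predictions are $(0,0,1)$.

**Part 2.** Take $w_j=(v_j,v_j)^T$ and $a_j=u_j$ as the base point. By (C3.3), all three predictions equal $\frac13$, and the risk is $\frac13$.

For arbitrary parameters, write $e_i=f(x_i)-\frac13$. Expanding the squares gives

$$
\ell-\tfrac13=\tfrac13(e_1+e_2-2e_3)+\tfrac12\sum_{i=1}^3e_i^2
\ \ge\ \tfrac13(e_1+e_2-2e_3)+\tfrac14(e_1-e_2)^2 .
$$

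Since $x_3$ is the midpoint of $x_1$ and $x_2$, the three inputs of node $j$ have the form $z_j+q_j$, $z_j-q_j$ and $z_j$. Near the base point, all three are close to $v_j$. By (C3.4), there are $\xi_j,\zeta_j$ within distance $|q_j|$ of $z_j$ such that

$$
h(z_j+q_j)+h(z_j-q_j)-2h(z_j)=h''(\xi_j)q_j^2,
\qquad
h(z_j+q_j)-h(z_j-q_j)=2h'(\zeta_j)q_j .
$$

Therefore

$$
\ell-\tfrac13\ \ge\ \tfrac13\sum_{j=1}^2a_jh''(\xi_j)q_j^2+\Big(\sum_{j=1}^2a_jh'(\zeta_j)q_j\Big)^2 .
$$

As the parameters approach the base point, the coefficients of this form converge to those of $Q$. Positive definiteness is an open condition, so $\ell\ge\frac13$ in a neighborhood of the base point. ∎

## A3 Proof of Theorem 4

By transposing the product if necessary, we may assume that $d_j\ge d_x$ for all $j$. Put $M_j=W_{H+1:j+1}^T\nabla\ell_0(W_{H+1:1})$. Then

$$
\frac{\partial\ell}{\partial W_j}=M_jW_{j-1:1}^T,
\qquad
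M_{j-1}=W_j^TM_j. \tag{A.1}
$$

**Part 1.** We show by induction on $j$ that $M_j=0$ at *every* local minimum of $\ell$. For $j=1$, this is the equation $\partial\ell/\partial W_1=0$.

Let $2\le j\le H+1$ and fix a local minimum. If $W_{j-1:1}$ has full column rank, the first identity in (A.1) gives $M_j=0$. Otherwise its rank is below $d_x\le d_{j-1}$, so $u^TW_{j-1:1}=0$ for some $u\ne0$. Replacing $W_j$ by $W_j+vu^T$ changes neither the product nor $M_j$. For small $v$, the new point is again a local minimum, because it has the same risk and lies in an open set on which that risk is minimal. The induction hypothesis at the two points gives

$$
W_j^TM_j=0=(W_j+vu^T)^TM_j .
$$

Hence $uv^TM_j=0$ for all small $v$, and so $M_j=0$.

Taking $j=H+1$ shows that $\nabla\ell_0(W_{H+1:1})=0$ at every local minimum. Applying this to $-\ell_0$ gives the same conclusion at every local maximum, which proves Part 1.

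**Part 2.** The map $W\mapsto W_{H+1:1}$ is continuous, which gives the local statement. It is also onto, which gives the global statement. To obtain a given $R$, take $W_1,\dots,W_H$ to be rectangular identity matrices and $W_{H+1}=[\,R\ \ 0\,]$.

**Part 3.** Put $A=\hat W_{H+1:j+1}$ and $B=\hat W_{j-1:1}$. By the rank assumptions, the equation $A^T\nabla\ell_0(\hat R)B^T=0$ forces $\nabla\ell_0(\hat R)=0$. The linear map $W_j\mapsto AW_jB$ is onto and hence open. Varying $W_j$ near $\hat W_j$ therefore covers a neighborhood of $\hat R$, so a local minimum (maximum) of $\ell$ at $\hat W$ gives one of $\ell_0$ at $\hat R$. ∎
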